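# A Near-Exponential Lower Bound for the Vöge–Jurdziński Algorithm on Parity Games with Three Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

*The discrete strategy improvement algorithm of Vöge and Jurdziński, run with the locally optimizing policy, is known to be exponential on games whose number of priorities grows with their size. We show that it is not polynomial even for three priorities. We construct games with priorities 1, 2, 3 and $\mathcal O(n\log n)$ edges on which it needs at least $2^n$ iterations from the standard initial strategy, whichever relevance order is used to rank nodes of equal priority. We also obtain $2^n$ iterations with a single priority: on games of linear size for a suitable relevance order, and on games of polynomial size for almost all relevance orders.*

## 1. Introduction

In a parity game, two players move a token through a finite directed graph whose nodes carry priorities. The parity of the largest priority that recurs forever decides the winner. These games are a basic tool for tree automata and the modal $\mu$-calculus [6]. In model checking, the number of priorities reflects the alternation depth of the formula and is usually small.

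For a fixed number of priorities, many algorithms run in polynomial time. Examples are Zielonka's recursive algorithm [13], Jurdziński's progress measures [10], and the strategy improvement algorithm of Björklund, Sandberg and Vorobyov [2]. Arbitrary parity games can be solved in quasi-polynomial time [3].

We study the strategy improvement algorithm of Vöge and Jurdziński [11] with its original, locally optimizing policy. Friedmann [8] proved that it needs $13\cdot 2^n-9$ iterations on a family of games with $\mathcal O(n^2)$ edges. He later obtained exponential bounds with linearly many edges and out-degree two [9]. Canavoi, Grädel and Rabinovich [4] showed that his games have small width with respect to several measures for directed graphs. Fearnley and Savani [7] proved that predicting the run of the algorithm is PSPACE-complete. Recent lower bounds concern classes of pivot rules [5] and Howard's algorithm on deterministic Markov decision processes [12].

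The games of [7, 8, 9] have unboundedly many priorities, and their counters rely on even and odd priorities that alternate along the bits. To our knowledge, no super-polynomial lower bound for this algorithm was known for any fixed number of priorities.

When priorities repeat, the algorithm first refines them to a total order on the nodes, the *relevance order*. This is the step behind the customary assumption that priorities are pairwise distinct. A lower bound for one order leaves open whether a better order would remove the difficulty. Our main result excludes this, even if the order is chosen with knowledge of the solution. We prove that the algorithm, started from the standard initial strategy, needs at least $2^n$ iterations

- on games with **three priorities** and $\mathcal O(n\log n)$ edges, for **every** relevance order (Theorem 7);
- on games with one priority and $\mathcal O(n)$ edges, for a suitable relevance order (Theorem 8);
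- on games with one priority and polynomially many edges, for all but a $1/n$ fraction of the relevance orders (Theorem 8).

In terms of the number $N$ of edges, the first bound is $2^{\Omega(N/\log N)}$. No run has more than $2^{\mathcal O(N)}$ iterations, so the exponent is optimal up to a logarithmic factor.

Several ingredients are due to Friedmann [8, 9]: a binary counter leading into a sink, bits stored in cycles that are kept open by a supply of small improvements, and a resettable lane that provides these improvements. Fearnley and Savani [7] used such cycles to make the algorithm carry out computations. Our contribution is a game in which the algorithm first sorts a pool of nodes by relevance and then wires them into the right places of a counter. The counter is designed so that its own activity holds the wiring in place for exponentially many iterations.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 introduces a class of weighted graphs and describes the counter. Section 5 adds the sorting mechanism and proves the lower bounds. Two step-by-step verifications are given in the appendix.

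## 2. Parity Games

A *parity game* $G=(V,V_0,V_1,E,\Omega)$ consists of a finite directed graph $(V,E)$ in which every node has a successor, a partition of $V$ into the nodes $V_0$ of player 0 and $V_1$ of player 1, and a priority function $\Omega:V\to\mathbb N$. Its *size* is $|E|$. A node is *even* or *odd* according to its priority. The owner of the current node chooses the next one. Player 0 wins the resulting infinite path iff the largest priority occurring infinitely often is even.

A *strategy* $\sigma$ selects a successor for each node of $V_0$. The graph $G|_\sigma$ is obtained by deleting the other edges that leave $V_0$.

We do not assume that $\Omega$ is injective. A *relevance order* is any total order $<$ on $V$ such that $\Omega(u)<\Omega(v)$ implies $u<v$. The most relevant node of a cycle *dominates* that cycle.

## 3. Strategy Improvement

Fix a relevance order. The *reward order* $\prec$ lists the nodes from worst to best for player 0: first the odd nodes by decreasing relevance, then the even nodes by increasing relevance. For distinct sets $P,P'\subseteq V$, write $P\prec P'$ if the most relevant node of their symmetric difference is an even node of $P'$ or an odd node of $P$.

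A loopless path $v_0\dots v_k$ has the *valuation*
$$(v_k,\ \{v_i\mid v_i>v_k\},\ k).$$
Valuations are compared lexicographically, using $\prec$ in the first two components. If these agree, the longer path is better when $v_k$ is odd, and the shorter one when $v_k$ is even. Let $\Xi_\sigma(v)$ be the worst valuation of a loopless path in $G|_\sigma$ from $v$ to a node that dominates a cycle of $G|_\sigma$.

A strategy $\sigma$ is *improvable* if some $v\in V_0$ has a successor $u$ with $\Xi_\sigma(\sigma(v))\prec\Xi_\sigma(u)$. As long as this is the case, the *locally optimizing policy* performs an iteration, in which every $v\in V_0$ selects a successor with the best valuation under $\Xi_\sigma$. Our results do not depend on how ties between equal valuations are broken. As in [8], the *standard initial strategy* $\iota_G$ selects at each node the successor with the best reward.

**Theorem 1** ([11]; see [8, Theorem 3]). *If an iteration leads from $\sigma$ to $\sigma'$, then $\Xi_\sigma(v)\preceq\Xi_{\sigma'}(v)$ for all $v$, with strict inequality for some $v$.*

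There are at most $|V|^2 2^{|V|}$ valuations, and hence at most $|V|^3 2^{|V|}$ iterations.

We regard a run as an infinite sequence $\sigma_0,\sigma_1,\dots$ by repeating its last strategy. Then $\sigma_{t+1}(v)$ is a best successor under $\Xi_{\sigma_t}$ for every $t$. If $\sigma_{t-1}\ne\sigma_t$, the algorithm performs at least $t$ iterations.

## 4. Critical Graphs

We describe our games by weighted graphs in which player 0 minimizes and player 1 maximizes a cost. This hides all comparisons that depend on unimportant details of the relevance order.

**Networks.** A *network* $\mathcal N$ is a finite directed graph with player 0 nodes, player 1 nodes, and one or two *terminals*. The terminals are exactly the nodes without outgoing edges. Parallel edges are allowed, and so are loops at player 0 nodes. Each edge is either *free* or a *toll edge*. A strategy selects one edge at each player 0 node. Each such node has a designated *initial edge*, and these edges form the initial strategy. A strategy $\sigma$ is *sound* if no cycle of $\mathcal N|_\sigma$ contains a toll edge.

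A *tariff* assigns a positive toll to each toll edge and a fee to each terminal, subject to two conditions:

- The tolls are distinct, and each exceeds the sum of all smaller tolls.
- One terminal has fee 0. The other, if present, has a fee larger than the sum of all tolls.

For sound $\sigma$, the *cost* $c_\sigma(v)$ is the largest total of tolls and fee on a walk from $v$ to a terminal in $\mathcal N|_\sigma$. It is $-\infty$ if there is no such walk. The cost of an edge, selected or not, is its toll (0 if it is free) plus the cost of its head. Thus a player 0 node costs as much as its selected edge, and a player 1 node as much as its most expensive edge.

A free edge of a player 0 node $v$ is *closing* under $\sigma$ if it is a loop, or if it leads to a player 1 node with exactly two edges: a free edge back to $v$, and an edge of cost less than $c_\sigma(v)$.

A *cost run* is a sequence $\sigma_0,\sigma_1,\dots$ of sound strategies that starts with the initial strategy and obeys the following rules, where $c_t=c_{\sigma_t}$.

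- **(R1)** For each player 0 node $v$, the edge $\sigma_{t+1}(v)$ is a cheapest edge of $v$ under $c_t$.
- **(R2)** For each node $v$, we have $c_{t+1}(v)\le c_t(v)$.
- **(R3)** If $c_t(v)$ is finite, $\sigma_t(v)$ is not initial, and some other edge of $v$ is closing under $\sigma_t$, then $\sigma_{t+1}(v)\ne\sigma_t(v)$.

**From networks to games.** Given $M,L\ge1$ and $Q\ge2$, we turn $\mathcal N$ into a game graph as follows.

1. Replace each terminal by a *terminal cycle* of $Q$ nodes, entered at a fixed node.
2. Subdivide each toll edge by a *toll path* of $L$ nodes.
3. At the start of each edge of a player 0 node, insert a *marker* node. For an initial edge, insert $M$ markers in parallel.

Every new node has one successor and belongs to player 1. In the game $G^1(\mathcal N;M,Q,L)$, all nodes have priority 1. The game $G^3(\mathcal N;M,Q,L)$ has the following priorities.

| Priority | Nodes |
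|---|---|
| 1 | nodes of terminal cycles, markers of non-initial edges |
| 2 | non-terminal nodes of $\mathcal N$, markers of initial edges |
| 3 | nodes of toll paths |

Call a node *heavy* if it is more relevant than all nodes outside the toll paths. Call a cycle *light* if it avoids the toll paths and is not a terminal cycle. A relevance order is *faithful* if

- every toll path contains a heavy node, and
- the dominating node of every light cycle has a better reward than the dominating node of every terminal cycle.

In $G^3$, all nodes of toll paths are heavy and all light cycles are dominated by a node of priority 2. Hence **every relevance order of $G^3$ is faithful**.

**Lemma 2.** *Let the initial strategy of $\mathcal N$ be sound, and equip $G^1$ or $G^3$ with a faithful order. Consider a run of the locally optimizing policy whose first strategy selects only markers of initial edges. It induces a cost run of $\mathcal N$ for some tariff. In this tariff, the tolls are ordered like the most relevant nodes of their toll paths.*

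*Proof.* Give the heavy nodes the weights $2^0,\dots,2^{H-1}$ in order of increasing relevance. Let the toll of an edge be the total weight on its toll path. The terminal whose cycle has the best dominating node gets fee 0, and the other one gets fee $2^H$. This is a tariff with the stated order.

A cycle that meets a toll path contains all of it, and so is dominated by a heavy node. Dominating nodes therefore come in three kinds. From worst to best reward, these are heavy nodes, dominating nodes of terminal cycles, and dominating nodes of light cycles. For a valuation $(z,P,k)$, define $\gamma(z,P,k)$ in these three cases as
$$+\infty,\qquad \text{the fee at } z \text{ plus the weight of the heavy nodes in } P,\qquad -\infty .$$
Heavy nodes are odd and more relevant than all other nodes. Hence $\vartheta\preceq\vartheta'$ implies $\gamma(\vartheta)\ge\gamma(\vartheta')$. In particular, $\gamma(\Xi_\sigma(v))$ is the maximum of $\gamma$ over the paths in the definition of $\Xi_\sigma(v)$.

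The strategy induced by $\sigma$ is sound iff this maximum is below $+\infty$ for all $v$. By Theorem 1, all strategies of the run are therefore sound. For a sound strategy, removing cycles from a walk does not change its weight. So $\gamma(\Xi_\sigma(v))$ is the cost of $v$ if $v$ is a node of $\mathcal N$, and the cost of the corresponding edge if $v$ is a marker. This gives (R1), and Theorem 1 gives (R2).

For (R3), let $a$ be the unique marker of $\sigma_t(v)$, and let $b$ be a marker of the closing edge. That edge has the finite cost $c_t(v)$. So the path $\eta$ defining $\Xi_{\sigma_t}(b)$ has cost $c_t(v)$ and ends at the dominating node $z$ of a terminal cycle. By the definition of a closing edge, $\eta$ must return to $v$ at once and continue to $a$.

Let $\eta'$ be the suffix of $\eta$ from $a$. The nodes of $\eta$ before $a$ form a light cycle of the game, whose dominating node $z'$ has a better reward than the odd node $z$. If $z'>z$, then $z'$ is even, and $\eta$ has a better second component than $\eta'$. If $z'<z$, the second components agree and $\eta$ is longer. In both cases $\eta$ is strictly better than $\eta'$, whose valuation is at least $\Xi_{\sigma_t}(a)$. Thus $a$ is not a best successor of $v$. □

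**The counter.** The network $\mathcal C_n$ is given in Figure 1, where $1\le i\le n$. Its only terminal is $x_{n+1}$. It has two *hubs* $u_0,u_1$, whose indices are always read modulo 2. Put
$$W_0=\{x_i,z_i,a_{2i}\mid 1\le i\le n\}\cup\{x_{n+1}\},\qquad W_1=\{h_i,e_i,y_i,a_{2i-1}\mid 1\le i\le n\}.$$
For each $v\in W_p$ there is a *bid* $\hat v$, which is *owned* by $u_p$.

| Node | Player | Free edges to | Toll edges to |
|---|---|---|---|
| $x_i$ | 0 | $u_0,u_1,y_i,h_i$ | |
| $d_i$ | 0 | $u_0,u_1,e_i,a_{2i-1}$ | |
| $e_i$ | 1 | $d_i,x_{i+1}$ | |
| $h_i$ | 0 | $u_0,u_1$ | $x_{i+1}$ |
| $y_i$ | 0 | $u_0,u_1$ | $z_i$ |
| $z_i$ | 0 | $u_0,u_1$ | $e_i$ |
| $a_1$ | 0 | $u_0,u_1$ | $x_1$ |
| $a_{2i}$ | 0 | $u_0,u_1$ | $a_{2i-1}$ |
| $a_{2i+1}$ $(i<n)$ | 0 | $u_0,u_1$ | $g_i$ |
| $g_i$ $(i<n)$ | 1 | $a_{2i},y_i$ | |
| $\hat v$ $(v\in W_p)$ | 0 | $u_{1-p}$ | $v$ |
| $u_p$ | 0 | $\hat v$ for all $v\in W_p$ | $x_{n+1}$ (entry edges) |

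**Figure 1. The Counter $\mathcal C_n$**

There are three *entry edges* $\varepsilon_{-3},\varepsilon_{-2},\varepsilon_{-1}$, where $\varepsilon_r$ leads from $u_r$ to $x_{n+1}$. The nodes with edges to both hubs are *followers*. The followers with a toll edge are *relays*. Initially, followers point to $u_1$, bids use their free edge, $u_0$ uses $\varepsilon_{-2}$, and $u_1$ uses $\varepsilon_{-3}$.

There are $m:=12n+1$ relays and bids. Each has exactly one toll edge, and we write $w(v)$ for the toll of the edge leaving $v$. We list these nodes as
$$a_1,\dots,a_{2n},\ \ \hat a_{2n},\dots,\hat a_1,\ \ B_1,\dots,B_n,\ \ \hat x_{n+1}, \tag{1}$$
where the block $B_i$ is $\hat x_i,\hat h_i,y_i,z_i,\hat y_i,\hat z_i,\hat e_i,h_i$.

Informally, bit $i$ is set when $d_i$ points to $e_i$. This lets $x_i$ reach $x_{i+1}$ without paying $w(h_i)$. In each iteration a new bid becomes the cheapest one, so the hubs take turns in being the cheaper hub. An unset $d_i$ keeps following them and does not close its cycle.

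The new bids come from a wave of improvements. It travels down the nodes $x_i$ and then up the lane $a_1,a_2,\dots$ as far as the lowest unset bit. There it draws $d_i$ away from the hubs long enough for the cycle to close. The bid $\hat e_i$ then resets the lane and all lower bits.

**Lemma 3.** *Suppose that each toll in the list (1) exceeds the sum of the preceding ones. Let the entry edges have any tolls $\pi_{-3}>\pi_{-2}>\pi_{-1}$ larger than the sum of these $m$ tolls, and let the fee be 0. Then there are sound strategies $\kappa_0,\dots,\kappa_T$ of $\mathcal C_n$, with $\kappa_0$ initial and $T\ge 2^n$, such that:*

1. *Under $\kappa_t$, we have $0<c(u_t)<c(u_{t+1})\le\pi_{-3}$, and every node has a cost between $0$ and $c(u_{t+1})$.*
2. *For $t<T$, every strategy that follows $\kappa_t$ in accordance with (R1) and (R3) equals $\kappa_{t+1}$, and $\kappa_{t+1}\neq\kappa_t$.*

The strategies and the proof are in the appendix. Part 1 says that no node is ever more expensive than the more expensive hub. This is the property that will keep the wiring stable.

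## 5. Lower Bound with Three Priorities

The counter needs its tolls in the order (1), whereas an arbitrary relevance order may permute them at will. We therefore build a network $\mathcal U_n$ that counts under *every* tariff.

**Sorting networks.** By [1], there is a sorting network for $m$ inputs with depth $\mathcal O(\log m)$, and hence with $\mathcal O(m\log m)$ comparators. Fix one, and let $K$ be the least odd number that is at least its depth.

A *wire* is a segment of a line between consecutive comparators, or at either end of the line. The input wires are $I_1,\dots,I_m$. The output wires are $O_1,\dots,O_m$, with the smallest value on $O_1$. A comparator has two incoming wires $\omega,\omega'$ and two outgoing wires $\omega_{\min},\omega_{\max}$. Its four *links* are the pairs of an incoming and an outgoing wire.

**The network $\mathcal U_n$.** Let $\rho_1,\dots,\rho_m$ be the list (1), and let $\psi_\nu$ be the head of the toll edge of $\rho_\nu$. The *type* $J_\nu$ of $\rho_\nu$ is the set of hubs to which it has an edge. The three types are $\{u_0\}$, $\{u_1\}$ and $\{u_0,u_1\}$.

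The network has two terminals $q,q'$ and contains the nodes of Figure 2. There, $l$ ranges over $1,\dots,m$ and $J$ over the types. The symbols $\langle v\rangle_i$ and $\langle v,v'\rangle_i$ denote a *gate*: a player 1 node with free edges to the listed nodes and to the timer $\tau_{\max(i,0)}$. Each wire $\omega$ has a sorter node $[\omega]$, where $[I_l]:=p_l$. Each comparator has two latches, $f(\omega,\omega')$ and $f(\omega',\omega)$.

| Part | Node | Player | Free edges to | Toll edges to |
|---|---|---|---|---|
| Ramp | $r_i$ $(-2\le i\le K+5)$ | 1 | | $r_{i+1}$; also $p_1,\dots,p_m$ if $i=K+1$ |
| | $r_{K+6}$ | 1 | $q,q'$ | |
| Timers | $\tau_0$ | 0 | $\tau_0$ | |
| | $\tau_i$ $(1\le i\le K+5)$ | 0 | $r_{-2}$ | $\tau_{i-1}$ |
| Slots | $p_l$ | 1 | | $p'_l$ |
| | $p'_l$ | 0 | $r_{K+2}$, $F(I_l)$ | |
| | $o_{l,J}$ | 0 | the hubs in $J$, $\langle p_l\rangle_{K+5}$ | |
| Sorter | $[\omega_{\min}]$ | 0 | $[\omega],[\omega']$ | |
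| | $[\omega_{\max}]$ | 1 | $[\omega],[\omega']$ | |
| Latches | $f(\omega,\omega')$ | 0 | itself, $u_0,u_1$, $\langle[\omega],r_{K+2}\rangle_K$, $\langle[\omega'],r_{K+2}\rangle_{K+1}$ | |

**Figure 2. The Sorting Part of $\mathcal U_n$**

The two gates of a latch are its first and second *probe*. The latch $f(\omega,\omega')$ *guards* the links $(\omega,\omega_{\max})$ and $(\omega',\omega_{\min})$. Thus each link has exactly one guard.

Next come four *routers*: a forward router $F$, and a backward router $F_J$ for each type $J$. A router has a player 1 node for each wire, written $F(\omega)$ or $F_J(\omega)$, and a player 0 node for each link, called a *valve*. Its edges are as follows.

- In $F$, the valve of a link $(\omega,\bar\omega)$ lies on a path of two free edges from $F(\omega)$ to $F(\bar\omega)$.
- In $F_J$, it lies on a path of two free edges from $F_J(\bar\omega)$ to $F_J(\omega)$.
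- Every valve also has a toll edge to $\langle f\rangle_{K+3}$, where $f$ guards its link.
- $F(O_\nu)$ has a free edge to $\psi_\nu$, and $F_J(I_l)$ has a free edge to $o_{l,J}$.

Finally, $\mathcal U_n$ contains $\mathcal C_n$ with three changes.

- Each $\rho_\nu$ is deleted along with its outgoing edges. All edges into it, including those from $F$, are redirected to $F_{J_\nu}(O_\nu)$, which inherits the name $\rho_\nu$.
- The entry edges are deleted. Instead, $u_i$ has a free edge to $\langle r_i\rangle_{i-1}$ for each $-1\le i\le K+6$.
- The node $x_{n+1}$ becomes a player 0 node with free edges to $u_0,u_1,\langle q\rangle_{K+4},\langle q'\rangle_{K+4}$.

Initially, $u_0$ and $u_1$ point to the gates of $r_0$ and $r_{-1}$, respectively. Every node with edges to both hubs points to $u_1$, and $o_{l,\{u_p\}}$ points to $u_p$. Timers and valves use their free edges, $p'_l$ points to $r_{K+2}$, and the initial edges of the sorter are arbitrary.

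**Lemma 4.** *For $n\ge2$, the network $\mathcal U_n$ has $\mathcal O(n\log n)$ edges, and its initial strategy is sound.*

*Proof.* There are $\mathcal O(1)$ edges per comparator and $\mathcal O(m+K)$ further edges.

Under the initial strategy, a walk that reaches a hub or a timer ends in the loop at $\tau_0$ or descends the ramp, possibly by way of some $p_l,p'_l$. The sorter and the routers are acyclic. The sorter leads to the nodes $p_l$, and the backward routers lead through the nodes $o_{l,J}$ to the hubs. The latches and the nodes $x_i,d_i$ point to a hub, and $e_i,g_i$ lead to such nodes or into a backward router. The forward router and the remaining gates are not entered at all. So the free loop at $\tau_0$ is the only cycle. □

Fix any tariff, and let $w_l$ be the toll on the edge leaving $p_l$. Feed $w_1,\dots,w_m$ into the sorting network, and let $\mathrm{val}(\omega)$ be the value on the wire $\omega$. Call the latch $f(\omega,\omega')$ *blocking* if $\mathrm{val}(\omega)<\mathrm{val}(\omega')$, and *passing* otherwise. A valve is *blocked* if its guard is blocking.

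The links with passing guards are exactly those along which the values travel. They form $m$ disjoint *routes* that cover all wires. Route $\nu$ joins $I_{l(\nu)}$ to $O_\nu$, where $w_{l(1)}<\dots<w_{l(m)}$.

A cost run begins with an *initialization phase*. The hubs descend the ramp, which keeps the counter waiting, while the sorter orders the tolls $w_l$. The blocking latches then close their loops and shut their valves. In the *counting phase*, the toll edge of $\rho_\nu$ is simulated by the path
$$\rho_\nu\ \leadsto\ o_{l(\nu),J_\nu}\ \to\ \langle p_{l(\nu)}\rangle_{K+5}\ \to\ p_{l(\nu)}\ \to\ p'_{l(\nu)}\ \leadsto\ \psi_\nu ,$$
which follows route $\nu$ backwards, pays the $\nu$-th smallest of the tolls $w_l$, and follows route $\nu$ forwards. The passing latches keep following the hubs, so their valves stay open.

**Lemma 5.** *In every cost run of $\mathcal U_n$, the following holds at time $K+5$.*

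1. *All timers and all blocked valves have cost $-\infty$, and $x_{n+1}$ points to the gate of the terminal with fee 0.*
2. *Passing latches point to $u_1$, all unblocked valves use their free edges, and every $p'_l$ points to $F(I_l)$.*
3. *The hubs $u_0$ and $u_1$ point to the gates of $r_{K+5}$ and $r_{K+4}$, respectively. The nodes $o_{l,J}$, and the nodes $x_i,d_i$ with $i\le n$, use their initial edges.*

The proof is in the appendix.

We now compare $\mathcal U_n$ with the counter $\mathcal C_n$ in which $w(\rho_\nu)=w_{l(\nu)}$. The edges from the hubs to the gates of $r_{K+4},r_{K+5},r_{K+6}$ take the roles of $\varepsilon_{-3},\varepsilon_{-2},\varepsilon_{-1}$. Let $\pi_{-3},\pi_{-2},\pi_{-1}$ be the costs of these three ramp nodes. They are independent of the strategy, strictly decreasing, and at least the nonzero fee. So Lemma 3 applies.

A strategy of $\mathcal U_n$ *represents* $\kappa_t$ if the following conditions hold.

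- **(a)** Part 1 of Lemma 5 holds.
- **(b)** Passing latches point to $u_{t+1}$, and every $p'_l$ points to $F(I_l)$. For each $\nu$, the valves on route $\nu$ in $F$ and in $F_{J_\nu}$ use their free edges.
- **(c)** The hubs and the nodes $x_i,d_i$ with $i\le n$ choose as in $\kappa_t$. Each $o_{l(\nu),J_\nu}$ chooses as $\rho_\nu$ does in $\kappa_t$, with the edge to its gate standing for the toll edge.

**Lemma 6.** *In every cost run of $\mathcal U_n$, the strategy $\sigma_{K+5+t}$ represents $\kappa_t$ for all $0\le t\le T$.*

*Proof.* Lemma 5 gives the case $t=0$. Assume the claim for some $t<T$.

Nodes of cost $-\infty$ lie on no walk to a terminal, so we may disregard timers and blocked valves when computing costs. By (b), the only way on from $\rho_\nu$ then leads along free edges to $o_{l(\nu),J_\nu}$. Likewise, the only way on from the gate of $p_{l(\nu)}$ leads to $\psi_\nu$, for a total toll of $w_{l(\nu)}$. By (a) and (c), every node and edge of $\mathcal C_n$ therefore has the same cost under $\kappa_t$ as its counterpart in $\mathcal U_n$.

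Let $\mu<\lambda$ be the costs of $u_t$ and $u_{t+1}$. The toll edges of the ramp give
$$c(r_i)>c(r_{K+4})=\pi_{-3}\ge\lambda\qquad\text{for } i\le K+3 .$$
So the hubs do not select the gates of these ramp nodes. Apart from those edges, the nodes in (c) face the same choices as in $\mathcal C_n$, including the closing edges of the nodes $d_i$. By Lemma 3, condition (c) holds for $t+1$.

The free edge of a valve in (b) costs $c(\psi_\nu)$ or $c(\rho_\nu)$, which is at most $\lambda$ by Lemma 3. Its toll edge leads to a latch of cost $\lambda$, and so costs more than $\lambda$. Hence the valve does not move. Similarly, $p'_{l(\nu)}$ does not move, because $c(\psi_\nu)\le\lambda<c(r_{K+2})$.

For a passing latch, the loop costs $\lambda$ and both probes cost at least $c(r_{K+2})>\lambda$. So the latch moves to $u_t=u_{t+2}$. This gives (b).

Finally, costs of $-\infty$ persist by (R2), and $x_{n+1}$ keeps its edge of cost 0 because its other edges have positive cost. This gives (a). □

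**Theorem 7.** *For every $n\ge2$ there is a parity game $\mathcal G_n$ with priorities in $\{1,2,3\}$ and $\mathcal O(n\log n)$ edges such that, for every relevance order, the strategy improvement algorithm with the locally optimizing policy needs at least $2^n$ iterations from $\iota_{\mathcal G_n}$.*

*Proof.* Let $\mathcal G_n=G^3(\mathcal U_n;1,2,1)$. Its size is $\mathcal O(n\log n)$ by Lemma 4, and all its relevance orders are faithful. The only even successor of a player 0 node is the marker of its initial edge, so $\iota_{\mathcal G_n}$ selects that marker under every order. By Lemma 2, the run induces a cost run of $\mathcal U_n$. By Lemmas 3 and 6, its strategies at times $K+4+T$ and $K+5+T$ differ, where $T\ge2^n$. □

The same networks give lower bounds for a single priority.

**Theorem 8.** *For every $n\ge2$ there are parity games $\mathcal G'_n$ and $\mathcal G''_n$ in which all nodes have priority 1, such that the following holds for the locally optimizing policy and the standard initial strategy.*

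1. *$\mathcal G'_n$ has $\mathcal O(n)$ edges and requires at least $2^n$ iterations for some relevance order.*
2. *$\mathcal G''_n$ has $\mathcal O((n\log n)^7)$ edges and requires at least $2^n$ iterations with probability at least $1-1/n$ for a uniformly random relevance order.*

*Proof.* When all nodes are odd, a better reward means a smaller relevance.

For part 1, take $G^1(\mathcal C_n;1,2,1)$. In order of increasing relevance, list the markers of initial edges, then the other markers and the non-terminal nodes of $\mathcal C_n$, then the terminal cycle. Continue with the toll paths in the order (1), and end with those of $\varepsilon_{-1},\varepsilon_{-2},\varepsilon_{-3}$. This order is faithful, and the standard initial strategy selects the initial edges. Lemmas 2 and 3 give the claim.

For part 2, let $N\ge 12n$ be the number of edges of $\mathcal U_n$, and take $G^1(\mathcal U_n;N^2,N^4,N^6)$. It has $\mathcal O(N^7)$ edges. There are at most $2N^3$ markers and non-terminal nodes of $\mathcal U_n$, and at most $4N^4$ nodes outside the toll paths. The least and the most relevant node of any fixed set are each uniformly distributed in it. This bounds the probabilities of three bad events.

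- Some player 0 node has a least relevant successor that is not a marker of its initial edge. This has probability at most $N/N^2$.
- Some terminal cycle has no node more relevant than all markers and all non-terminal nodes of $\mathcal U_n$. This has probability at most $2\cdot 2N^3/N^4$.
- Some toll path has no heavy node. This has probability at most $N\cdot 4N^4/N^6$.

The sum is $9/N\le 1/n$. Outside these events, the order is faithful and the standard initial strategy selects only markers of initial edges. We conclude as in Theorem 7. □

## 6. Conclusion

The algorithm of Vöge and Jurdziński is not polynomial on games with three priorities, and no choice of the relevance order changes this. On such games it is therefore super-polynomially slower than the strategy improvement algorithm of [2], which uses a different valuation.

A random start does not help either. Let $N$ be the number of edges of $\mathcal U_n$. In $G^3(\mathcal U_n;N^2,2,1)$, a uniformly random strategy selects only markers of initial edges with probability at least $1-1/N$. In that event, the proof of Theorem 7 gives $2^n$ iterations for every relevance order.

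Our proofs concern the locally optimizing policy only, and the two hubs have unbounded out-degree. We do not know whether the factor $\log n$ in Theorem 7, which comes from sorting, can be removed. It also remains open whether a super-polynomial bound for every relevance order holds with one or two priorities.

## References

[1] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3(1):1–19, 1983.

[2] H. Björklund, S. Sandberg, S. Vorobyov. A discrete subexponential algorithm for parity games. *STACS*, 2003.

[3] C. S. Calude, S. Jain, B. Khoussainov, W. Li, F. Stephan. Deciding parity games in quasipolynomial time. *STOC*, 2017.

[4] F. Canavoi, E. Grädel, R. Rabinovich. The discrete strategy improvement algorithm for parity games and complexity measures for directed graphs. arXiv:1210.2459, 2012.

[5] Y. Disser, G. Loho, M. Maat, N. Mosis. Lower bounds for ranking-based pivot rules. *STACS*, 2026.

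[6] E. A. Emerson, C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS*, 1991.

[7] J. Fearnley, R. Savani. The complexity of all-switches strategy improvement. *Logical Methods in Computer Science* 14(4), 2018.

[8] O. Friedmann. A super-polynomial lower bound for the parity game strategy improvement algorithm as we know it. arXiv:0901.2731, 2009.

[9] O. Friedmann. An exponential lower bound for the latest deterministic strategy iteration algorithms. *Logical Methods in Computer Science* 7(3), 2011.

[10] M. Jurdziński. Small progress measures for solving parity games. *STACS*, 2000.

[11] J. Vöge, M. Jurdziński. A discrete strategy improvement algorithm for solving parity games. *CAV*, pages 202–215, 2000.

[12] H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.

[13] W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200:135–183, 1998.

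## A. Appendix

### Proof of Lemma 3

**Rounds.** There is one *round* for each nonempty set $S\subseteq\{1,\dots,n\}$ of unset bits. Put
$$k=\min S,\qquad j=\min(\{1,\dots,n+1\}\setminus S).$$
The round has the *positions* $\beta=2-2j,\dots,2k+3$. The first round has $S=\{1,\dots,n\}$. Round $S$ is followed by round
$$S'=(S\setminus\{k\})\cup\{1,\dots,k-1\},$$
unless this set is empty. Round $S'$ starts at position $2-2k$.

This is binary counting, so there are $2^n-1$ rounds. Number all their positions consecutively by $t=0,\dots,T$. Every round starts at an even position and has even length $2j+2k+2\ge8$. Hence $t\equiv\beta\pmod 2$ and $T\ge2^n$.

The *front* $v_t$ is given by the following table. Its bid is owned by $u_t$.

| $\beta$ | $2-2i$ $(1\le i\le j)$ | $1-2i$ $(1\le i<j)$ | $1,\dots,2k$ | $2k+1$ | $2k+2$ | $2k+3$ |
|---|---|---|---|---|---|---|
| $v_t$ | $x_i$ | $h_i$ | $a_\beta$ | $e_k$ | $z_k$ | $y_k$ |

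**The strategies.** The *own edges* of a follower are those that do not lead to a hub. A follower is *busy* if it uses an own edge. In $\kappa_t$, exactly the following followers are busy.

- For $i\notin S$: the node $x_i$ points to $y_i$, the relays $y_i,z_i$ are busy, and $d_i$ points to $e_i$.
- For $i\in S$: the relay $h_i$ is busy if $\beta\ge1-2i$, and $x_i$ points to $h_i$ if $\beta\ge2-2i$.
- The relay $a_l$ is busy if $l\le\min(\beta,2k)$.
- The node $d_k$ points to $a_{2k-1}$ if $\beta=2k$, and to $e_k$ if $\beta>2k$. The relay $z_k$ is busy if $\beta\ge2k+2$, and $y_k$ is busy if $\beta=2k+3$.

All other followers are *idle*: they point to $u_{t+1}$. The hub $u_t$ points to $\hat v_{t-2}$, and $u_{t+1}$ points to $\hat v_{t-3}$. The bids $\hat v_{t-1},\hat v_{t-2},\hat v_{t-3}$ use their toll edges, and all other bids use their free edges. For $r<0$ there is no bid $\hat v_r$, and "the edge to $\hat v_r$" means $\varepsilon_r$. In particular, $\kappa_0$ is the initial strategy.

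**Costs.** Let $X_{n+1}=0$ and
$$X_i=X_{i+1}+\begin{cases}w(h_i)&i\in S,\\ w(y_i)+w(z_i)&i\notin S,\end{cases}\qquad A_l=X_1+w(a_1)+\dots+w(a_l).$$
The node $x_i$ is busy or the terminal iff $\beta\ge2-2i$. For $i\notin S$ this inequality holds automatically, since $i\ge j$.

No hub is reachable from a busy follower, and the only reachable cycles have the form $d_ie_i$. Tracing the edges gives the following costs.

- A busy $x_i$ or $h_i$ costs $X_i$, and a busy $a_l$ costs $A_l$.
- If $d_i$ points to $e_i$, both cost $X_{i+1}$. If $\beta=2k$, both $d_k$ and $e_k$ cost $A_{2k-1}$.
- A busy $z_i$ costs $w(z_i)+X_{i+1}$, and a busy $y_i$ costs $w(y_i)+w(z_i)+X_{i+1}$.

All these costs are at most $A_{2k}$.

Define the *price* $\pi_t=w(\hat v_t)+c_{\kappa_t}(v_t)$. The sequence $\pi_{-3},\pi_{-2},\dots,\pi_T$ is strictly decreasing. Up to $\pi_0$ this holds by assumption. For later steps it follows from the inequalities below, all of which are consequences of the order (1).

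| Consecutive fronts | Inequality |
|---|---|
| $x_{i+1},h_i$ | $w(\hat x_{i+1})>w(\hat h_i)+w(h_i)$ |
| $h_i,x_i$ | $w(\hat h_i)>w(\hat x_i)$ |
| $x_1,a_1$ | $w(\hat x_1)>w(\hat a_1)+w(a_1)$ |
| $a_l,a_{l+1}$ | $w(\hat a_l)>w(\hat a_{l+1})+w(a_{l+1})$ |
| $a_{2k},e_k$ | $A_{2k}>w(h_k)+X_{k+1}>w(\hat e_k)+X_{k+1}$ |
| $e_k,z_k$ | $w(\hat e_k)>w(\hat z_k)+w(z_k)$ |
| $z_k,y_k$ | $w(\hat z_k)>w(\hat y_k)+w(y_k)$ |
| $y_k,x_k$ (next round) | $w(\hat y_k)>w(\hat x_k)$ |

A front at a position up to $2k$ keeps its cost until the round ends. The fronts $e_k,z_k,y_k$ keep their costs throughout the next round. During these periods, no hub is reachable from them. So $\kappa_t$ is sound, the three most recent earlier fronts have kept their costs, and
$$\mu:=c(u_t)=\pi_{t-2}\ <\ \lambda:=c(u_{t+1})=\pi_{t-3}.$$
Comparing with the price of $a_{2k}$ gives
$$\lambda>A_{2k},\qquad \mu>A_{2k}\ \text{ if }\beta\le2k+2,\qquad \mu=w(\hat e_k)+X_{k+1}<X_k\ \text{ if }\beta=2k+3. \tag{2}$$
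Idle followers cost $\lambda$, and busy followers cost less. Bids cost at most $\lambda$, and so do $e_i$ and $g_i$. This proves part 1. It also shows that $e_i$ and $g_i$ cost exactly $\lambda$ whenever one of their successors is idle.

We need two further estimates. First,
$$w(h_i)+X_{i+1}>\mu\qquad\text{for } i\notin S. \tag{3}$$
Indeed, the last earlier round with minimum at least $i$ had minimum exactly $i$, and $X_{i+1}$ has not changed since. In that round, at least three steps ago, $e_i$ had the price $w(\hat e_i)+X_{i+1}<w(h_i)+X_{i+1}$.

Second,
$$\text{if }\beta=2k,\text{ the toll edges of } z_k \text{ and } \hat e_k \text{ cost more than }\lambda. \tag{4}$$
Here $v_{t-3}$ is $h_1$ if $k=1$, and $a_{2k-3}$ otherwise. So $\lambda\le w(\hat h_1)+X_1$. Both tolls exceed $w(\hat h_1)$, and $c(e_k)=A_{2k-1}>X_1$.

**Moves of the followers.** Call an own edge *cheap* if it costs less than $\mu$, and *dear* if it costs more. A follower whose own edges are all dear moves to $u_t=u_{t+2}$, and so is idle at time $t+1$. A follower with a cheap edge takes a cheapest own edge.

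Suppose first that $\beta\le2k+2$. By (2), every edge of cost at most $A_{2k}$ is cheap. Every edge into a node of cost $\lambda$ is dear.

- *The relays $h_i$.* For $i\notin S$, the edge is dear by (3). For $i\in S$, it costs $X_i$ if $\beta\ge-2i$. Otherwise $x_{i+1}$ is idle and the edge is dear.
- *The nodes $x_i$.* An own edge is cheap if its head is busy, and dear otherwise. So $x_i$ selects $y_i$ if $i\notin S$. For $i\in S$, it selects $h_i$ if $\beta\ge1-2i$, and the hub otherwise.
- *The lane.* The node $g_i$ costs $A_{2i}$ if $i<k$ and $\beta\ge2i$. Otherwise $a_{2i}$ or $y_i$ is idle, and $g_i$ costs $\lambda$. Hence the edge of $a_l$ costs $A_l$ if $l\le\min(\beta+1,2k)$, and is dear otherwise.
- *The nodes $y_i,z_i,d_i$ with $i\notin S$.* Their current edges are cheap. The other own edge of $d_i$ costs more than $X_1\ge X_{i+1}$. So none of them moves.
- *The nodes $y_i,z_i,d_i$ with $i\in S\setminus\{k\}$.* All their own edges lead to nodes of cost $\lambda$.
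- *The node $d_k$.* For $\beta<2k-1$, both own edges cost $\lambda$. For $\beta=2k-1$, only the edge to $a_{2k-1}$ is cheap. For $\beta=2k$, both cost $A_{2k-1}$. The edge to $e_k$ is then closing, since $X_{k+1}<A_{2k-1}$, and (R3) forces $d_k$ to take it. For $\beta>2k$, it is the unique cheapest edge.
- *The relays $z_k,y_k$.* The edge of $z_k$ is dear for $\beta\le2k$, by (4) in the last case, and cheap afterwards. The edge of $y_k$ is cheap if $\beta=2k+2$, and dear before.

In every case the follower chooses as prescribed for position $\beta+1$.

Now let $\beta=2k+3$, so that $X_{k+1}<\mu<X_k$ by (2).

- For $i>k$, the own edges used by $x_i,h_i,y_i,z_i,d_i$ cost at most $X_{k+1}$ and are cheap. Their unused own edges are dear, either by (3) or because they lead to nodes of cost $\lambda$.
- The current edges of $d_k,z_k,y_k$ and the edge from $x_k$ to $y_k$ are cheap, because $w(y_k)+w(z_k)<w(\hat e_k)$.
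- Every remaining own edge costs at least $X_k$ and is dear. This covers the lane, all bits below $k$, the relay $h_k$, and the other own edges of $x_k$ and $d_k$.

The result is the first position of round $S'$.

**Moves of the bids and hubs.** Let $v\in W_0\cup W_1$ be different from $v_t,\dots,v_{t-3}$. We claim that the toll edge of $\hat v$ costs more than $\lambda$. This is clear if $c(v)=\lambda$, and (4) covers $v=e_k$ at $\beta=2k$.

In all other cases, $v$ is a busy follower, the terminal, or a node $e_i$ to which $d_i$ points. By the definition of the strategies, $v$ enters this state as the front. Its cost then stays fixed while it remains in this state, with one exception: $x_k$ changes its cost at the start of round $S'$, where it is the front again. So the toll edge of $\hat v$ costs $\pi_r$, where $r<t-3$ is the last time at which $v$ was the front. This proves the claim, and all these bids use their free edges next.

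The toll edges of $\hat v_t$ and $\hat v_{t-1}$ cost less than $\mu$ and are selected. The bid $\hat v_{t-2}$ keeps its toll edge of cost $\mu$, because its free edge costs $\lambda$. The bid $\hat v_{t-3}$ leaves its toll edge of cost $\lambda$ for its free edge of cost $\mu$.

The hub $u_t$ keeps its edge of cost $\mu$, since its other edges cost at least $\lambda$. The hub $u_{t+1}$ moves to $\hat v_{t-1}$, since that edge costs $\pi_{t-1}<\mu$ and its other edges cost at least $\mu$. Thus the next strategy is $\kappa_{t+1}$, and it differs from $\kappa_t$ at $u_{t+1}$. □

### Proof of Lemma 5

At a given time $t$, write $R_i=c_t(r_i)$. These numbers are finite and strictly decreasing in $i$. For $i\ge K+2$ they do not depend on $t$.

The timer $\tau_0$ always costs $-\infty$. As long as $\tau_{i-1}$ costs $R_{-2}$, the timer $\tau_i$ prefers its free edge. It takes its toll edge one step after $\tau_{i-1}$ has reached cost $-\infty$. By induction, $\tau_i$ costs $R_{-2}$ before time $i$ and $-\infty$ from time $i$ on. So a gate with index $i$ costs at least $R_{-2}$ before time $i$. From then on, it costs the maximum of the costs of its listed nodes.

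We prove the following statements by induction on $t=0,\dots,K+5$.

1. The hub $u_t$ points to the gate of $r_t$, and $u_{t+1}$ points to the gate of $r_{t-1}$.
2. The nodes $x_i$, $d_i$ and $o_{l,\{u_0,u_1\}}$ point to $u_{t+1}$, and $o_{l,\{u_p\}}$ points to $u_p$. The one exception is that, at time $K+5$, the node $x_{n+1}$ points to the gate of the terminal with fee 0.
3. Every valve uses its free edge, except that blocked valves cost $-\infty$ from time $K+4$ on.
4. Each $p'_l$ points to $r_{K+2}$ if $t\le K+3$, and to $F(I_l)$ if $t=K+5$.
5. Each latch points to $u_{t+1}$ if $t\le K$, and to its first probe if $t=K+1$. A blocking latch costs $-\infty$ from time $K+2$ on. A passing latch points to its second probe at time $K+2$, and to $u_{t+1}$ afterwards.

They hold for $t=0$. Assume them up to some time $t\le K+4$. Then $u_t$ costs $\mu=R_t$, and $u_{t+1}$ costs $\lambda=R_{t-1}<R_{-2}$.

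By statement 2, the cost of $o_{l,J}$ depends only on $J$. Every wire lies on a route, so by statement 3 every node $F_J(\omega)$ has that same cost. Consequently each $\rho_\nu$ that stands for a relay costs $\lambda$, and each $\rho_\nu$ that stands for a bid costs as much as the hub that does not own it. The nodes $x_i,d_i,e_i,g_i$ all cost $\lambda$. Hence all nodes $\psi_\nu$, and with them all nodes $F(\omega)$, cost $\lambda$.

*Statement 1.* The gate $\langle r_i\rangle_{i-1}$ costs $R_i$ for $i\le t+1$, and at least $R_{-2}$ otherwise. The bids owned by $u_t$ cost $\lambda$, so $u_t$ does not move. The bids owned by $u_{t+1}$ cost $\mu>R_{t+1}$, so $u_{t+1}$ moves to the gate of $r_{t+1}$.

*Statement 2.* The gates of the nodes $p_l$ cost more than $\lambda$, and the own edges of $x_i,d_i$ with $i\le n$ cost $\lambda$. So these nodes and the nodes $o_{l,J}$ select their cheapest hub. The same holds for $x_{n+1}$ if $t<K+4$. If $t=K+4$, its unique cheapest edge has cost 0 and leads to the gate of the terminal with fee 0.

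*Statement 3.* The free edge of a valve has a finite cost of at most $\lambda$. For $t<K+3$, its toll edge costs more than $R_{-2}$. For $t\ge K+3$, by statement 5, the toll edge costs more than $\lambda$ if the guard is passing, and $-\infty$ if the guard is blocking.

*Statement 4.* The two edges of $p'_l$ cost $R_{K+2}$ and $R_{t-1}$. The first is strictly cheaper for $t\le K+2$, and the second for $t=K+4$.

*Statement 5.* By statement 4, the node $p_l$ has cost $w_l+R_{K+2}$ at all times up to $\min(t,K+3)$. By (R1), a comparator has the correct costs one step after its incoming wires do. Since $K$ is at least the depth of the sorting network,
$$R_{K+2}\ <\ c_t([\omega])=\mathrm{val}(\omega)+R_{K+2}\ <\ R_{K+1}\qquad\text{if } K\le t\le K+3 .$$
The last inequality is due to the toll edges from $r_{K+1}$ to the nodes $p_l$. Now consider a latch $f(\omega,\omega')$.

- If $t<K$, its loop costs $\lambda$ and its probes cost more. It moves to $u_t$.
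- If $t=K$, its first probe costs less than $R_{K+1}<\mu$, and all its other edges cost at least $\mu$. It moves to the first probe.
- If $t=K+1$, its loop and its first probe cost $\mathrm{val}(\omega)+R_{K+2}$, and its second probe costs $\mathrm{val}(\omega')+R_{K+2}$. All three are cheaper than the hubs. A passing latch therefore moves to its second probe. For a blocking latch, the loop and the first probe are the cheapest edges, and (R3) excludes the probe. So it takes the loop, and by (R2) it costs $-\infty$ from then on.
- If $t=K+2$, the loop and the probes of a passing latch cost more than $R_{K+2}=\mu$. It moves to $u_t$.
- If $t\ge K+3$, the loop of a passing latch costs $\lambda$, and its probes cost at least $R_{K+2}>\mu$. It moves to $u_t$.

This completes the induction. Since $K+5$ is even, statements 1–5 at time $K+5$, together with the behaviour of the timers, give the lemma. □
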